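# Tight Linear Models for k-out-of-n Redundancy Allocation Have Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a linear model for redundancy allocation must be, in the worst case, if its relaxation is to be nearly exact for all component costs. The constraints may depend on the system and on a reliability target, but not on the costs. For any nested k-out-of-n system with $N$ independent components whose reliabilities have polynomially many bits, we construct a model with $N^{O(\log N)}$ inequalities whose relative error in reliability is at most $1/N$. Conversely, there are serially connected k-out-of-n subsystems, with all component reliabilities in $[0.9,0.91]$, for which every model with fewer than $N^{\ln N/(\ln\ln N)^5}$ inequalities errs by a factor of $\exp(N^{1-o(1)})$ at some exponentially small target. When the subsystems are combined by a second k-out-of-n rule, such models cannot distinguish reliability $0.99$ from $0.01$. The lower bounds use no complexity assumption.

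## 1 Introduction

In redundancy allocation, a designer chooses which components to install so as to balance cost against system reliability. The standard setting is a series of k-out-of-n subsystems. The problem, called k/n-RAP, is NP-hard even for parallel subsystems [7]. It is *symmetric* if the components within each subsystem are identical and *asymmetric* otherwise.

Sullivan [18] gave an exact mixed integer linear program (MILP) for any coherent system represented by a binary decision diagram. Its relaxation can be weak. Sullivan tightened it for symmetric k/n-RAP, observed a large computational gain, and proposed seeking tightened formulations for the asymmetric problem. Other MILPs for redundancy allocation use logarithmic transformations [2], sampling [16], or linearization of products [12]. To our knowledge, it has remained open whether asymmetric k/n-RAP has a polynomial-size model with a nearly exact relaxation.

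We answer this question for models whose constraints do not depend on the costs. Polynomial size is enough in the symmetric case. In the asymmetric case, every polynomial-size model can have an exponentially large error, even when the components are almost identical. At size $N^{O(\log N)}$, however, the relative error can be reduced to $1/N$. The two bounds agree up to a power of $\log\log N$ in the exponent. The upper bound covers all nested k-out-of-n systems and gives a quasi-polynomial approximation scheme for maximizing their reliability under a budget.

The closest precedents for the upper bound concern sums of independent Bernoulli variables. Daskalakis and Papadimitriou [8] summarize such sums by a few moments. Diakonikolas, Kane, and Stewart [10, 11] obtain covers with accuracy dependence $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$, and De [9] uses moment matching to approximate a stochastic knapsack problem. These guarantees are additive and concern one sum. We combine moment matching with exponential tilting to obtain relative errors, which can be passed through a nested system. We then write the resulting dynamic program as a linear program (LP), in the manner of [15].

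The lower bound is our main contribution. It does not follow from the cover bound in [10], because a small LP can have very many vertices. Nor does it follow from lower bounds for exact knapsack formulations [17], because a single linear constraint can be rounded once a small error is allowed. We work with extended formulations and their approximate versions [4, 19]. Our size criterion, Lemma 3, adapts pseudo-calibration [1] and decomposition into dense pieces [13, 14], following the use of such methods for constraint satisfaction in [5, 6]. The principal new step is to show that the reliability function of one k-out-of-n subsystem contains a set family to which this criterion applies.

### 1.1 Problem Definition

We use the following notation.

- $C$: set of available components, with $N=|C|\ge2$
- $x\in\{0,1\}^C$: a *design*, where $x_c=1$ if component $c$ is installed
- $p_c\in(0,1]$: rational reliability of component $c$, with $p_{\min}=\min_c p_c$
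- $R(x)$: probability that the system functions under design $x$
- $X(\rho)=\{x\in\{0,1\}^C:R(x)\ge\rho\}$: designs meeting the target $\rho$
- $[n]=\{1,\dots,n\}$

**Assumption 1.** Installed components function independently, and uninstalled components count as failed.

**Assumption 2.** The system is *nested k-out-of-n*. That is, it is a rooted tree whose leaves are the components, each appearing once. Each internal vertex, or *gate*, has some number $n\ge2$ of inputs and a threshold $k\in[n]$. It functions when at least $k$ inputs do.

Thus k/n-RAP is the two-level case in which the root requires all of its inputs.

### 1.2 Formulations and Their Size

For $\rho'\le\rho$, a *$(\rho,\rho')$-formulation* is a system of linear equations and inequalities, in $x$ and any auxiliary variables, whose projection $\mathcal P$ onto $x$ satisfies
$$X(\rho)\subseteq\mathcal P\subseteq\operatorname{conv}X(\rho').\tag{1}$$
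Its *size* is the number of inequalities.

The first inclusion says that the relaxation is valid. The second says that, for any costs and budget, if the relaxation declares $\rho$ affordable, then some affordable design attains $\rho'$. For $\mathcal P\subseteq[0,1]^C$, this property for positive costs is equivalent to the second inclusion, by separation and the monotonicity of $R$. The ratio $\rho/\rho'$ therefore measures the error of the LP bound on reliability.

## 2 Model Development

Fix a gate with $n$ inputs and threshold $k$, and an accuracy $0<\delta\le1/10$. For a list $v\in[0,1]^n$ of input reliabilities, let $r(v)$ be the gate's reliability. Given a *tilt* $t\ge1$, put $\tilde v_j=tv_j/(1-v_j+tv_j)$. Let $\tilde Y$ be a sum of independent Bernoulli variables with these means. Then
$$r(v)=t^{-k}Z(v)H(v),\qquad Z(v)=\prod_j(1-v_j+tv_j),\qquad H(v)=\mathbb E\big[t^{k-\tilde Y}\mathbf 1_{\tilde Y\ge k}\big].\tag{2}$$

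Call input $j$ *low* if $\tilde v_j\le1/4$, *high* if $\tilde v_j\ge3/4$, and *middle* otherwise. Put $\hat v_j=1-\tilde v_j$ for high inputs and $\hat v_j=\tilde v_j$ for the others.

The *signature* of an input is a vector with a block of $D+1$ coordinates for each class. The block of its own class contains $1,\hat v_j,\dots,\hat v_j^D$, rounded down to multiples of $4^{-D}$. The other blocks are zero. One further coordinate contains a multiple of $\delta/(2n)$ within $\delta/(2n)$ of $\ln(1-v_j+tv_j)$. The signature of a list is the sum of the signatures of its entries.

**Lemma 1.** There is $D=O(\log(n/\delta))$ such that, for any tilt, lists $v,v'$ with equal signatures satisfy
$$|\ln Z(v)-\ln Z(v')|\le\delta,\qquad |H(v)-H(v')|\le\frac{\delta}{6(n+1)}.$$

*Proof.* The last coordinate gives the first inequality. Within each class, the lists have equally many inputs, and their first $D$ power sums differ by at most $n4^{-D}$. Suppose $|\zeta|\le2$ and $\hat v_j|\zeta|\le1/2$ throughout the class, in both lists. Expanding logarithms shows that the two values of $\sum_j\log(1+\hat v_j\zeta)$ differ by at most
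$$n4^{-D}2^{D+1}+2n2^{-D}=4n2^{-D},\tag{3}$$
which we may assume is at most 1.

We compare the products $\prod_j(1-\tilde v_j+\tilde v_jz)$ on $|z|=1$, one class at a time. For the low class, apply (3) with $\zeta=z-1$. For the high class, extract a factor $z$ from each term and use $\zeta=z^{-1}-1$.

Let the middle class have $n_1$ inputs. Bound (3) applies on the disc $|z-1|\le1/2$. On the part of the unit circle outside this disc, each factor has squared modulus $1-\tilde v_j(1-\tilde v_j)|z-1|^2\le61/64$. If $n_1\ge D/4$, both products therefore have modulus at most $(61/64)^{D/8}$ there. If $n_1<D/4$, their difference is a polynomial of degree at most $n_1$, bounded by $8n2^{-D}(3/2)^{n_1}$ on the disc. Quadrupling the radius multiplies this bound by at most $4^{n_1}$, which gives $8n2^{-D}6^{D/4}$ on the unit circle.

In every case the class products differ by at most $8n(0.995)^D$. The generating functions of $\tilde Y$ thus differ by at most $24n(0.995)^D$ on the unit circle, and so does each of their $n+1$ coefficients. A suitable $D=O(\log(n/\delta))$ completes the proof. □

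**Lemma 2.** Suppose $r(v)>0$ and every positive entry of $v$ is at least $v_{\min}$. Some power $t$ of $1+1/n$ with $1\le t\le2(n+1)v_{\min}^{-n}$ gives $H(v)\ge1/(3(n+1))$.

*Proof.* Let $\pi_j$ be the probability that exactly $j$ inputs function. This sequence is log-concave and has no internal zeros. If it has a mode at or above $k$, take $t=1$.

Otherwise $\pi_k\ge r(v)/(n+1)\ge v_{\min}^n/(n+1)$. The tilt $t^*=\pi_{k-1}/\pi_k\ge1$ makes $k$ a mode of $\tilde Y$, so $\Pr[\tilde Y=k]\ge1/(n+1)$. Rounding $t^*$ up to a power of $1+1/n$ reduces this probability by a factor of at most $(1+1/n)^n<3$. □

We now construct the model. Given $0<\varepsilon\le1/2$, set $\delta=\varepsilon/(7N)$ and $v_{\min}=p_{\min}^N/2$. A component $c$ takes the *value* $0$ or $p_c$. The possible values of a gate are $0$ and the powers of $1-\delta$ in $[v_{\min},1]$.

Each gate receives a layered network. A path first chooses one of the tilts in Lemma 2. It then reads a value for each input in turn, along an arc labeled with that value. Its node records the layer, the tilt, and the signature accumulated so far.

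For each reachable node in the last layer, fix one list $v^\circ$ that reaches it, and add a *final arc* to the sink. If $H(v^\circ)\ge1/(6(n+1))$, label this arc with the largest gate value not exceeding $(1-3\delta)r(v^\circ)$. Otherwise label it $0$.

Let $y^G$ be the flow in the network of gate $G$. Write $y^G(j,v)$ for the total flow on arcs assigning value $v$ to input $j$, and $y^G(\mathrm{out},v)$ for the total flow on final arcs labeled $v$. The model is
$$
\begin{aligned}
&y^G\ge0\text{ is a unit source-to-sink flow}&&\text{for every gate }G,\\
&y^G(j,v)=y^{G'}(\mathrm{out},v)&&\text{for all }v\text{, if input }j\text{ of }G\text{ is gate }G',\\
&y^G(j,p_c)=x_c&&\text{if input }j\text{ of }G\text{ is component }c,\\
&y^{\mathrm{root}}(\mathrm{out},v)=0&&\text{for }v<(1-\varepsilon)\rho.
\end{aligned}\tag{4}
$$

**Theorem 1.** Under Assumptions 1 and 2, for all $0<\rho\le1$ and $0<\varepsilon\le1/2$, Model (4) is a $(\rho,(1-\varepsilon)\rho)$-formulation of size
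$$(N/\varepsilon)^{O(\log(N/\varepsilon))}\,\big(1+\ln(1/p_{\min})\big)^{O(1)}.$$

*Proof.* A *certificate* for a design consists of one path per gate, with labels that agree between each gate and its inputs. By (2) and Lemma 1, if $v$ reaches a node with $H(v^\circ)\ge1/(6(n+1))$, then
$$e^{-3\delta}\le r(v)/r(v^\circ)\le e^{3\delta}.$$
Every final label is therefore at most $r(v)$. By monotonicity and induction, a certificate never overstates a gate's reliability.

Conversely, fix a design and build a certificate from the leaves upward. When $r(v)>0$, use the tilt of Lemma 2. Then $H(v^\circ)\ge1/(6(n+1))$, and rounding $(1-3\delta)r(v^\circ)$ down to a power of $1-\delta$ gives at least $(1-7\delta)r(v)$.

The function $r$ is nonnegative and affine in each input. Multiplying one input by $\theta\in[0,1]$ thus multiplies $r$ by at least $\theta$. There are fewer than $N$ gates, so each value is at least $(1-7\delta)^N\ge1-\varepsilon$ times the true reliability. A positive true reliability is at least $p_{\min}^N$, so these values never fall below $v_{\min}$. Hence every design in $X(\rho)$ extends to a solution of (4).

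Now take any solution of (4), and decompose each flow into a distribution over paths. Sample a path at the root. For each input that is a gate, sample its path conditional on its final label being the value assigned to it, and continue down the tree. The coupling equations ensure that each gate's path has its prescribed distribution. We obtain a random design with mean $x$ that always has a certificate of value at least $(1-\varepsilon)\rho$. This proves (1).

Each of the $3(D+1)$ moment coordinates takes at most $n4^D+1$ values. The numbers of tilts, arc labels, and values of the last coordinate are polynomial in $N/\varepsilon$ and $1+\ln(1/p_{\min})$. The size bound follows. □

**Corollary 1.** Under Assumptions 1 and 2, with nonnegative rational costs and one budget, an affordable design with at least $1-\varepsilon$ times the optimal reliability can be found in time $(N/\varepsilon)^{O(\log(N/\varepsilon))}$ times a polynomial in the input length.

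*Proof.* Working upward from the leaves, use shortest paths to find the cheapest certificate for each value of each gate. Return an affordable certificate with the largest root value. □

For symmetric k/n-RAP, the same construction can be made polynomial in $N/\varepsilon$ and $\ln(1/p_{\min})$. A subsystem only needs to record the number of installed components, and the root only needs the product of the values read so far. We next show that no such reduction exists in the asymmetric case.

## 3 Limits on Strengthening the Asymmetric Model

Put $\Sigma(N)=\exp\big((\ln N)^2/(\ln\ln N)^5\big)$.

**Theorem 2.** For every sufficiently large $N$, there are systems of the following three kinds. Each has at most $N$ components, whose reliabilities lie in $[0.9,0.91]$ and have denominators at most $N$.

(a) A single k-out-of-n system, with a target $\rho\ge1/2$, for which every $(\rho,\rho-N^{-o(1)})$-formulation has size at least $\Sigma(N)$.

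(b) A series of k-out-of-n subsystems, with a target $\rho>0$, for which every $(\rho,\rho\exp(-N^{1-o(1)}))$-formulation has size at least $\Sigma(N)$.

(c) A two-level nested k-out-of-n system for which every $(0.99,0.01)$-formulation has size at least $\Sigma(N)$.

Section 3.1 gives a general criterion for large size. Sections 3.2 and 3.3 construct a subsystem whose reliability is an affine function minus a penalty that behaves like a squared distance. Section 3.4 finds a family of low-penalty designs that meets the criterion.

### 3.1 A Size Criterion

For a measure $\nu$ on subsets $x$ of a finite set $E$, write $\nu[T]$ for the mass of $\{x:T\subseteq x\}$. We identify sets with their incidence vectors.

**Lemma 3.** Let $J\ge100$, and let $\ell\ge4$ be even with $2\ell\le J$. Let $\kappa>J^{20}$ and $\alpha=J^{20}/\kappa$. Suppose a probability distribution $\nu$ on $J$-subsets of $E$ and a family $\mathcal G$ of $J$-subsets satisfy
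$$\nu[T]\le J^\ell\kappa^{-|T|}\quad(|T|\le2\ell),\qquad |\mathcal G|\,\alpha^J\le J^{-2\ell}.\tag{5}$$
Let $\mathcal P$ be an affine image of a polyhedron with $\sigma$ inequalities. Suppose $\mathcal P$ contains the support of $\nu$ and satisfies $\sum_{c\notin W}x_c\ge1/2$ for every $W\subseteq E$ that contains no member of $\mathcal G$. Then $\sigma\ge J^{\ell/2}$.

*Proof.* Let $W$ include each element independently with probability $\alpha$. Call $W$ *free* if it contains no member of $\mathcal G$. By (5), it is free with probability at least $1-J^{-2\ell}$. Define
$$\chi_c=\alpha^{-1}\mathbf 1_{c\in W}-1,\qquad\chi_T=\prod_{c\in T}\chi_c,\qquad\mu_W(x)=\sum_{T\subseteq x,\ |T|\le\ell}\chi_T.$$
We have $\mathbb E\chi_c=0$, $\mathbb E|\chi_c|\le2$, and $\mathbb E|\chi_c|^j\le\alpha^{1-j}$ for $j\ge2$. For a distribution $\omega$, put $Y_t(\omega)=\sum_{|T|=t}\omega[T]\chi_T$. Write $u^-=\max\{-u,0\}$ and $\kappa'=\kappa/J^6$.

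*Step 1.* Suppose $\omega$ is a distribution on sets of size at most $J$, with $\omega[T]\le(\kappa')^{-|T|}$ for $|T|\le\ell$. We claim that
$$\big(\mathbb E\,Y_t(\omega)^\ell\big)^{1/\ell}\le J^{-5t}\qquad(1\le t\le\ell).\tag{6}$$
Expand the power as a sum over $T_1,\dots,T_\ell$. Let $o_j$ count the elements of $T_j$ that occur in earlier sets, and let $o=\sum_jo_j$. A term has zero expectation unless every element occurs at least twice. In that case $o\ge\ell t/2$ and $|\mathbb E\prod_j\chi_{T_j}|\le\alpha^{-o}$.

Given the earlier sets and $o_j$, the sum of $\omega[T_j]$ over possible $T_j$ is at most $(\ell t/\kappa')^{o_j}J^{t-o_j}$. Since $\ell t\le J^2$ and $\alpha\kappa'=J^{14}$, each sequence $(o_j)$ contributes at most $J^{-12o}J^{\ell t-o}\le J^{-11\ell t/2}$. There are at most $(t+1)^\ell\le J^{\ell t/2}$ sequences, which proves (6).

*Step 2.* We claim that every function $b$ with values in $[0,1]$ satisfies
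$$\mathbb E_W\big(\mathbb E_\nu[b\,\mu_W]\big)^-\le9J^{-\ell}.\tag{7}$$
Start with the measure $\lambda=b\nu$. While its mass $\lambda[\emptyset]$ is at least $J^{-2\ell}$, choose a largest $T$ subject to
$$|T|\le2\ell,\qquad\lambda[T]\ge(\kappa')^{-|T|}\lambda[\emptyset],$$
and remove the sets containing $T$ as one piece. By (5), $J^{6|T|}\le J^{3\ell}$, so $|T|\le\ell/2$. By maximality, the distribution $\omega$ of $x\setminus T$ within the piece satisfies the hypothesis of Step 1.

The mean of $\mu_W$ within the piece is
$$\prod_{c\in T}(1+\chi_c)\sum_{t=0}^{\ell-|T|}Y_t(\omega)+\sum_{T'\subseteq T}\chi_{T'}\sum_{\ell-|T|<t\le\ell-|T'|}Y_t(\omega).$$
The variables $Y_t(\omega)$ are independent of $(\chi_c)_{c\in T}$, and the product is nonnegative with mean 1. Since $Y_0=1$ and $(1+u)^-\le|u|^\ell$, (6) bounds the expected negative part of the first term by $(2J^{-5})^\ell$. The expected absolute value of the second term is at most $3^{\ell/2}\cdot2J^{-5\ell/2}$. These bounds total at most $J^{-\ell}$, and the pieces have total mass at most 1.

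For every $x$ we also have $\mathbb E_W|\mu_W(x)|\le\sum_{t\le\ell}\binom Jt2^t\le8J^\ell$. The remaining mass therefore contributes at most $8J^{-\ell}$. This proves (7).

*Step 3.* Fix a preimage in the polyhedron for each $x$ in the support of $\nu$. Let $b_1(x),\dots,b_\sigma(x)$ be its slacks, and let $b_0=1$. Discard slack functions that vanish on the whole support, and scale the others to have maximum 1. For free $W$, Farkas' lemma gives
$$|x\setminus W|-\tfrac12=\sum_j a_j(W)b_j(x),\qquad a_j(W)\ge0.$$
Evaluating at a maximizer of $b_j$ shows that $a_j(W)\le J$. Put $Y=\mathbb E_\nu\mu_W$ and $Y'=\mathbb E_\nu[\,|x\setminus W|\,\mu_W]$. For free $W$ it follows that
$$\tfrac12Y\le|Y'|+J\sum_j\big(\mathbb E_\nu[b_j\mu_W]\big)^-.\tag{8}$$

Orthogonality and (5) give $\mathbb E\,Y_t(\nu)^2\le J^{\ell-19t}$ for $t\le2\ell$. Hence $\mathbb EY=1$ and $\mathbb EY^2\le2J^\ell$. By Cauchy–Schwarz, $\mathbb E[Y\mathbf 1_{W\text{ free}}]\ge1-\sqrt2J^{-\ell/2}$.

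The identities $\mathbf 1_{c\notin W}(1+\chi_c)=0$ and $\mathbf 1_{c\notin W}=1-\alpha-\alpha\chi_c$ give
$$Y'=(1-\alpha)(J-\ell)Y_\ell(\nu)-\alpha(\ell+1)Y_{\ell+1}(\nu),$$
so $\mathbb E|Y'|\le2J^{1-9\ell}$. Integrating (8) over free $W$ and using (7) yields $1/4\le9(\sigma+1)J^{1-\ell}$. The result follows. □

### 3.2 Subsystem Construction and Properties

Let $P$ be a large multiple of 10. In Sections 3.2–3.4, estimates hold for sufficiently large $P$, and asymptotic notation is uniform in all other choices. Set
$$g=\lceil(\ln\ln P)^2\rceil,\qquad q=P^g,\qquad h=q^{-200},$$
$$r=4gP,\qquad\bar r=\lceil2gP(\ln P)^{2/3}\rceil,\qquad S=gr^2,$$
$$\eta=h^{6\bar r},\qquad\tau=h^{6r},\qquad\Delta=\eta^2\tau^2.$$
Then $S<P^3\le q$ and $20r\le\bar r$, and
$$\ln(1/\Delta)=O\big(g^2P(\ln P)^{5/3}\big).\tag{9}$$

The subsystem has $n_0=P^2/h^2$ *basic* components of reliability $0.9$. It also has an *optional* component $(s,w)$ for every $s\in[S]$ and $w\in[q]$. The reliability of $(s,w)$ is
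$$\frac{1+u_s(1+\eta w)}2,\qquad\text{where }u_s=0.8\sqrt{1+hs},$$
rounded up to a multiple of $\eta^2$. The threshold is the integer $k_0=0.9n_0-1/(2h)$.

The square root makes even powers of $u_s$ polynomials in the integer $s$. As we shall see, changes in even power sums can raise reliability to second order, whereas changes in odd power sums lower it. Integrality will force the odd terms to dominate.

Call $f\in\mathbb Z^S$ *small* if $\sum_s|f_s|\le q^2$. Let $a(f)$ be the least integer $a\ge0$ with $\sum_sf_ss^a\ne0$, and put $d(f)=\max\{2a(f),2\}$. Both are infinite for $f=0$. Thus $a(f)$ is the multiplicity of the root 1 of $f(z)=\sum_sf_sz^s$. The next lemma uses a classical divisibility argument (see, e.g., [3]).

**Lemma 4.** Let $f$ be small. If $p>P$ is prime and $a(f)\ge2gp$, then $f$ sums to zero on every residue class modulo $p$. If $f\ne0$, then $a(f)<\bar r$.

*Proof.* Assume $f\neq0$. The product of $f(\zeta)$ over the primitive $p$th roots of unity is an integer. It is divisible by $p^{a(f)}$, because $\prod_\zeta(1-\zeta)=p$. Its absolute value is at most $q^{2(p-1)}<p^{a(f)}$, so it is zero. The $p$th cyclotomic polynomial therefore divides $f(z)$. Since $f(1)=0$, so does $z^p-1$, which proves the first claim.

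If $a(f)\ge\bar r$, this applies to every prime in $(P,P(\ln P)^{2/3}]$. By the prime number theorem, the corresponding cyclotomic polynomials have total degree $\Omega(P^2(\ln P)^{1/3})$. This exceeds $S=16g^3P^2$, a contradiction. □

For a power series in a variable $y$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. With $i=\sqrt{-1}$, define
$$G(u)=\log(1+iuhy)-\log(1-ihy),$$
$$L_f=\sum_sf_sG(u_s),\qquad D_f=\sum_sf_su_sG'(u_s).$$

**Lemma 5.** Let $f\ne0$ be small, let $d=d(f)$, and let $F$ be $L_f$ or $D_f$. The terms of $F$ of degree less than $d$ sum to $iU$ for a real odd polynomial $U$, and
$$h^{2d}\le\|U\|\le\|F\|\le h^{d/5},\qquad\|F-iU\|\le h^{d/5}\|U\|.$$

*Proof.* Put $a=a(f)$ and $M_j=\sum_sf_s(1+hs)^{j/2}$. Both series have constant term zero. For $j\ge1$, the coefficients of $y^j$ in $L_f$ and $D_f$ are, respectively,
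$$\frac{(-1)^{j-1}(ih)^j}{j}\big(0.8^jM_j-(-1)^jM_0\big)\quad\text{and}\quad(-1)^{j-1}(0.8ih)^jM_j.\tag{10}$$
For even $j<2a$ we have $M_j=0$, so the truncation has the stated form.

Let $M^*$ be the largest $|M_j|$ over odd $j\le3d/4$. We show that
$$M^*\ge\tfrac12(h/9)^a,\qquad|M_j|\le2\cdot3^jM^*\quad(j\ge0).\tag{11}$$
Put $V_b=\sum_sf_s(\sqrt{1+hs}-1)^b$. Then $|V_b|\le q^2(hq)^b$ and $M_j=\sum_b\binom jbV_b$.

If $a=0$, then $M_0$ is a nonzero integer and $|V_b|\le1/2$ for $b\ge1$. Thus $M_1$ has the sign of $M_0$ and $|M_1|\ge|M_0|/2$, which gives (11).

Suppose $a\ge1$. For $b\le3a/2$, expanding $V_b$ in terms of $M_0,\dots,M_b$ gives $|V_b|\le2^bM^*$. For $b>3a/2$, we have $|V_b|\le q^2(hq)^{3a/2}\le\frac12(h/9)^a$. Now $M_{2a}=h^a\sum_sf_ss^a$ is a nonzero integer multiple of $h^a$. Therefore
$$h^a\le|M_{2a}|\le9^aM^*+h^a/2.$$
This proves the first part of (11). It follows that $|V_b|\le2^bM^*$ for every $b$, which proves the second.

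Equations (10) and (11) give
$$\|U\|\ge(0.4h)^{3d/4}M^*\ge h^{2d},\qquad\|F-iU\|\le8(3h)^dM^*\le h^{d/5}\|U\|.$$
Finally, the Taylor coefficients of $(1+z)^{j/2}$ are at most $2^j$ in absolute value. Expanding $M_j$ in powers of $h$ thus gives $|M_j|\le2^{j+1}q^2(hq)^a$. Hence $\|F\|\le16(hq^2)^{a+1}\le h^{d/5}$. □

On real polynomials, define the Euclidean norm
$$\|U\|_*^2=\frac1{2\pi}\int_0^1U(y)^2e^{-0.18P^2y^2}\,\frac{\sin y}{y}\,dy.$$

**Lemma 6.** If $\deg U<d$ and $d\ge2$, then $h^{d/10}\|U\|^2\le\|U\|_*^2\le\|U\|^2$.

*Proof.* The upper bound is immediate. The shifted Legendre polynomial of degree $j$ has squared $L^2[0,1]$ norm $1/(2j+1)$ and coefficient norm $\sum_b\binom jb\binom{j+b}b\le8^j$. Expanding $V(y)=U(y/P^2)$ in this basis gives $\|V\|\le16^d\|V\|_{L^2[0,1]}$. Restricting the integral to $[0,P^{-2}]$, we obtain
$$\|U\|_*^2\ge\frac{\|U\|^2}{4\pi P^2(16P^2)^{2d}}\ge h^{d/10}\|U\|^2.\qquad\square$$

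Let $O_f$ be the imaginary part of $D_f$, truncated to degree less than $40r$. The map $f\mapsto O_f$ is linear. It takes values in the $20r$-dimensional space $\mathcal O$ of real odd polynomials of degree less than $40r$.

Suppose $f$ is small with $d=d(f)\le40r$, and let $U$ be the polynomial that Lemma 5 associates with $D_f$. Then $\|O_f-U\|\le h^{d/5}\|U\|$, so Lemma 6 gives
$$\|O_f\|_*=(1+o(1))\|U\|_*\ge h^{5d/2}.\tag{12}$$
If $a(f)<r$, the right side is at least $h^{5r}>2\tau$. Hence, for small $f$,
$$\|O_f\|_*\le2\tau\quad\Longrightarrow\quad a(f)\ge r.\tag{13}$$

### 3.3 Reliability of the Subsystem

In this section all basic components are installed. A design is *regular* if it installs exactly one optional component $(s,w_s)$ for each $s$. We identify it with $w\in[q]^S$.

**Lemma 7.** For every regular design $w^*$, there is an affine function $A(x)$ such that the penalty $\Pi=A-R$ satisfies
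$$\Pi(w)=(1+o(1))\,\eta^2\|O_{w-w^*}\|_*^2+o(\Delta)$$
for regular designs $w$, and $\Pi(x)\ge\eta^2$ for all other designs $x$.

*Proof.* Let $Y$ count the functioning components under $x$. For an integer $j$, the integral of $\sin((j+\frac12)\theta)/\sin(\theta/2)$ over $[0,\pi]$ is $\pi\operatorname{sign}(j+\frac12)$. Substituting $\tan(\theta/2)=hy$ gives
$$R(x)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\Phi_x(y)}{y\sqrt{1+h^2y^2}}\,dy,\qquad\Phi_x(y)=\mathbb E\,e^{i(Y-k_0+1/2)\theta}.\tag{14}$$
A component of reliability $(1+u)/2$ contributes the factor $(1+iuhy)/(1-ihy)$ to $\Phi_x$. The basic components alone ensure that $|\Phi_x(y)|\le e^{-0.17P^2}$ for $y\ge1$. That range contributes at most $e^{-0.17P^2}/h$, which is $o(\Delta)$ by (9).

Let $x^*$ be the incidence vector of $w^*$, and put $\Phi=\Phi_{x^*}$. For $0\le y\le1$,
$$\ln|\Phi(y)|=-0.18P^2y^2+O\big(h^2(P^2+S)\big),$$
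$$\arg\Phi(y)=(1.8n_0-2k_0)hy+O\big(h(P^2+S)y\big)=(1+o(1))y.$$
Consequently,
$$\operatorname{Im}\Phi(y)=(1+o(1))e^{-0.18P^2y^2}\sin y.\tag{15}$$

On this interval $\Phi_x=\Phi e^F$, where $F=\sum_c(x_c-x_c^*)G(2p_c-1)$ and $\|F\|\le1$. Define $A(x)$ by restricting the integral in (14) to $[0,1]$ and replacing $e^F$ by $1+F$. This function is affine in $x$.

For any real polynomial $U$ with $U(0)=0$, the series
$$\psi=e^F-1-F+\tfrac12U^2$$
differs from $\frac12(F-iU)(F+iU)$ by at most $\|F\|^3$ in norm. It has no constant term, so $|\psi(y)|/y\le\|\psi\|$ on $(0,1]$. Using (15) and $|\Phi|\le1$, we obtain
$$\Pi(x)=(1+o(1))\|U\|_*^2+O\big(\|F-iU\|(\|F\|+\|U\|)+\|F\|^3\big)+o(\Delta).\tag{16}$$
We apply (16) in three cases.

*(i) The design is not regular.* Put $f_s=\sum_wx_{(s,w)}-1$. This vector is small and nonzero, so $d=d(f)\le2\bar r$ by Lemma 4. Replacing $2p_{(s,w)}-1$ by $u_s$ changes each of at most $Sq$ terms of $F$ by $O(hq\eta)$ in norm. Thus $\|F-L_f\|\le\eta\le h^{3d}$.

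Take $U$ from Lemma 5 applied to $L_f$. The middle term of (16) is $O(h^{d/5}\|U\|^2)$, which is $o(\|U\|_*^2)$ by Lemma 6. Moreover, $\|U\|_*^2\ge h^{5d}\ge h^{10\bar r}$. Hence $\Pi(x)\ge h^{12\bar r}=\eta^2$.

For a regular design $w$, the vector $f=w-w^*$ is small. Taylor expansion of $G$ about each $u_s$ gives
$$\|F-\eta D_f\|=O\big(S(h+h^2q^2)\eta^2\big)\le\eta^2.$$

*(ii) The design is regular and $d=d(f)\le40r$.* Take $U$ from Lemma 5 applied to $D_f$, and use $\eta U$ in (16). Again $\eta\le h^{3d}$, so the middle term is $O(h^{d/5}\eta^2\|U\|^2)=o(\eta^2\|U\|_*^2)$. The claim follows from (12).

*(iii) The design is regular and $d(f)>40r$.* Here $\|D_f\|\le h^{8r}$, so $\|O_f\|_*=o(\tau)$ and $\|F\|=o(\eta\tau)$. Taking $U=0$ in (16) gives $\Pi=o(\Delta)$, as required. □

### 3.4 A Family of Low-Penalty Designs

For $I\subseteq[S]$, a *cluster on $I$* is a set
$$\{w\in[q]^I:\|O_w-O\|_*\le\tau\},\qquad O\in\mathcal O,$$
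where $w$ is extended by zeros in forming $O_w$. Let $K(J)$ be the largest size of a cluster on any $I$ with $|I|=J$. Fixing $t$ coordinates in such a cluster leaves at most $K(J-t)$ members, since it only shifts the center $O$.

Let $\pi_0$ be the number of primes in $(P,2P]$, and let $\ell$ be the largest even integer not exceeding $\pi_0^2/16$. Then $\ell=\Theta(P^2/\ln^2P)$.

**Lemma 8.** There are an integer $J$ with $4\ell<J\le S$ and a number $\kappa\ge P^{90}$ such that
$$\frac{K(J-t)}{K(J)}\le\kappa^{-t}\quad(0\le t\le2\ell),\qquad K(J)\le q\,(\kappa P^{-90})^J.$$

*Proof.* We first bound $K(J)$ for $J\le4\ell$. By (13) and Lemma 4, all members of a cluster have the same sums on residue classes modulo each prime in $(P,2P]$. Consider the incidence matrix of these classes against $I$. The Gram matrix $\Gamma$ of its columns has diagonal entries $\pi_0$. Its other entries are at most 2, because $S<P^3$. Therefore
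$$\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}\ge\frac{J^2\pi_0^2}{J\pi_0^2+4J^2}\ge\frac J2.$$
It follows that $K(J)\le q^{J/2}$ for $J\le4\ell$.

Next, $\|O_w\|_*\le1$ for every $w\in[q]^S$. The unit ball of $\mathcal O$ is covered by $(3/\tau)^{20r}=q^{O(r^2)}$ balls of radius $\tau$. Since $S=gr^2$ and $g\to\infty$, we have $K(S)\ge q^{3S/4}$.

Define
$$\varphi(j)=\tfrac j2\ln q+300\,j\ln P\,\ln\frac j{2\ell}.$$
Because $\ln(S/2\ell)=O(\ln\ln P)=o(g)$, we have $\varphi(S)\le\ln K(S)$. Let $J$ be the least integer above $2\ell$ with $\ln K(J)\ge\varphi(J)$. The preceding bounds give $4\ell<J\le S$.

Put $\kappa=P^{90}e^{\varphi(J)/J}$. On $[J/2,J]$,
$$\varphi'\ge\varphi(J)/J+300(1-\ln2)\ln P\ge\ln\kappa.$$
For $1\le t\le2\ell$, minimality of $J$ now gives $\ln K(J-t)<\varphi(J-t)\le\ln K(J)-t\ln\kappa$. Finally, $K(J)\le qK(J-1)\le qe^{\varphi(J)}$. □

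**Lemma 9.** There is $\rho_0\ge1/2$ with the following property for the subsystem. Let $\mathcal P\supseteq X(\rho_0)$ be an affine image of a polyhedron with $\sigma$ inequalities. Suppose every point of $\mathcal P$ is the mean of a random design whose expected reliability is at least $\rho_0-\Delta$. Then $\sigma\ge\exp(\Omega(P^2/\ln P))$.

*Proof.* Take $J$ and $\kappa$ from Lemma 8, and a cluster $\mathcal F$ of size $K(J)$ on a set $I$ with $|I|=J$. Consider the face of the unit cube on which all basic components are installed and, for each $s\notin I$, the only installed component $(s,w)$ is $(s,1)$. Each $w\in[q]^I$ specifies a regular design on this face, and also a $J$-subset of $E=I\times[q]$.

By the pigeonhole principle, some $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge\Delta|\mathcal F|$ has all its reliabilities in an interval of length $\Delta$. Let $\rho_0$ be the least of them. The number of functioning basic components has integer mean, and hence median, $0.9n_0>k_0$. Thus $\rho_0\ge1/2$.

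Fix $w^*\in\mathcal F'$. Let $\nu$ be uniform on $\mathcal F'$, and put
$$\mathcal G=\{w\in[q]^I:\|O_{w-w^*}\|_*\le5\tau\}.$$
For $|T|\le2\ell$, Lemma 8 and (9) give $\nu[T]\le\Delta^{-1}\kappa^{-|T|}\le J^\ell\kappa^{-|T|}$. A ball of radius $5\tau$ in $\mathcal O$ is covered by $11^{20r}$ balls of radius $\tau$. Since $\alpha=J^{20}/\kappa\le P^{60}/\kappa<1$,
$$|\mathcal G|\,\alpha^J\le11^{20r}qP^{-30J}\le J^{-2\ell}.$$
Thus (5) holds.

Take $A$ and $\Pi$ from Lemma 7. Designs on the face satisfy
$$\Pi\ge-\Delta\ \text{ always},\qquad\Pi\le5\Delta\ \text{ on }\mathcal F',\qquad\Pi\ge20\Delta\ \text{ outside }\mathcal G.$$
Intersect $\mathcal P$ with the face and with the inequality $A(x)\le\rho_0+6\Delta$. The intersection contains $\mathcal F'$. Each of its points is the mean of a random design on the face with $\mathbb E\Pi=\mathbb EA-\mathbb ER\le7\Delta$.

Markov's inequality for $\Pi+\Delta$ shows that this design lies outside $\mathcal G$ with probability at most $8/21$. Hence the point satisfies $\sum_{c\in E\setminus W}x_c\ge1/2$ whenever $W\subseteq E$ contains no member of $\mathcal G$. Projecting onto $E$ and applying Lemma 3 gives $\sigma+1\ge J^{\ell/2}=\exp(\Omega(P^2/\ln P))$. □

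### 3.5 Proof of Theorem 2

Let $P$ be the largest multiple of 10 not exceeding $\ln N/(\ln\ln N)^{1.8}$. By (9), $1/\Delta=N^{o(1)}$. The subsystem has $n=n_0+Sq=N^{o(1)}$ components. Their reliabilities lie in $[0.9,0.91]$ and have the common denominator $\eta^{-2}\le N$. The bound in Lemma 9 is
$$\exp\Big(\Omega\big((\ln N)^2/(\ln\ln N)^{4.6}\big)\Big)\ge2\Sigma(N).$$
Part (a) follows, because Lemma 9 applies to every $(\rho_0,\rho_0-\Delta)$-formulation.

For the other parts, take $m=\lfloor N/n\rfloor$ copies of the subsystem. We continue to write $R$ for the reliability of one copy. Given a formulation for the whole system, let $\mathcal P$ be its image under
$$(x^1,\dots,x^m)\mapsto\frac1m\sum_jx^j.$$
Lemma 9 applies to $\mathcal P$ provided that two conditions hold:

1. Repeating any design in $X(\rho_0)$ in every copy meets the upper target.
2. Every design that meets the lower target satisfies $\frac1m\sum_jR(x^j)\ge\rho_0-\Delta$.

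For (b), connect the copies in series and use the targets $\rho=\rho_0^m$ and $\rho'=\rho e^{-m\Delta}$. The first condition is immediate. The second follows from the inequality of arithmetic and geometric means, since $\rho_0e^{-\Delta}\ge\rho_0-\Delta$. Also, $m\Delta=N^{1-o(1)}$.

For (c), require at least $\lceil m(\rho_0-\Delta/2)\rceil$ copies to function. By Hoeffding's inequality, the system fails with probability at most $e^{-m\Delta^2/2}$ when every copy has reliability at least $\rho_0$. It functions with probability at most $e^{-m\Delta^2/2}$ when the average reliability is below $\rho_0-\Delta$. Since $m\Delta^2\to\infty$, both conditions hold for the targets $0.99$ and $0.01$. □

The argument also applies to models that carry reliability in the objective, as the model of [18] does.

**Corollary 2.** Consider a linear model for the system in Theorem 2(a), with $x\in[0,1]^C$. Suppose every design $x$ has a feasible extension with objective value $R(x)$. Suppose also that no feasible solution has objective value more than $1/N$ above the concave envelope of $R$ at its $x$. Then the model has at least $\Sigma(N)$ inequalities.

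*Proof.* Add the inequality that the objective is at least $\rho_0$. Since $1/N\le\Delta$, the projection onto $x$ satisfies the hypotheses of Lemma 9. □

## 4 Conclusions and Future Work

For reliabilities with polynomially many bits, the worst-case size of a nearly exact, cost-independent linear model for asymmetric k/n-RAP is $N^{(\log N)^{1-o(1)}}$. Models of this size exist for every nested k-out-of-n system. Polynomial-size models can have exponentially large error, although they suffice in the symmetric case.

The results are asymptotic, and the constants are too large to say anything about instances of the sizes tested in [18]. The lower bound does not cover branching or cuts chosen after the costs are known, or models that may exceed the budget by a fixed percentage. It would be useful to know how much each of these freedoms can save. It also remains open whether the factor $(\ln\ln N)^5$ can be removed and whether semidefinite models obey a similar bound.

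## References

[1] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48:687–735, 2019.

[2] A. Billionnet. Redundancy allocation for series-parallel systems using integer linear programming. *IEEE Transactions on Reliability*, 57:507–516, 2008.

[3] D. W. Boyd. On a problem of Byrnes concerning polynomials with restricted coefficients. *Mathematics of Computation*, 66:1697–1703, 1997.

[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40:756–772, 2015.

[5] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *Proceedings of SODA*, 2020.

[6] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

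[7] M.-S. Chern. On the computational complexity of reliability redundancy allocation in a series system. *Operations Research Letters*, 11:309–315, 1992.

[8] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162:679–705, 2015.

[9] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *Proceedings of SODA*, 2018. arXiv:1712.00918.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In *Proceedings of COLT*, 2016.

[11] I. Diakonikolas, D. M. Kane, and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. In *Proceedings of COLT*, 2016.

[12] Exact MILP models for redundancy allocation with mixed components. *INFORMS Journal on Computing*. doi:10.1287/ijoc.2024.0842.

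[13] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869, 2016.

[14] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.

[15] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

[16] Y. W. Park. MILP models for complex system reliability redundancy allocation with mixed components. *INFORMS Journal on Computing*, 32:600–619, 2020.

[17] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350, 2013.

[18] K. M. Sullivan. Mixed-integer linear models for reliable system design. Manuscript, University of Arkansas, 2014.

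[19] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
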